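# Rapid, Targeted Hand Movements without a Yank Cost: Minimum Jerk and Fitts' Law from Distance, Speed, and Force

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hagler's optimal control model of hand movements requires continuous forces and a cost built from perceived quantities. It obtains continuity by charging for the yank (the time-derivative of the force), which a subject may not perceive. We ask whether one fixed cost with no yank term can select exactly the same movements. We consider one-dimensional movements that neither pause nor reverse, and nonnegative cost rates that are continuous while the hand is in motion. No cost of speed and force alone has Hagler's movements, or minimum-jerk movements, as its unique optima. When the distance to the target is also available, such a cost exists, and we construct it. We then determine all continuously differentiable movement time laws that these costs can produce under Hagler's rule for selecting the generalized energy. For minimum-jerk movements, the condition is that $T/(D/W)^{1/3}$ be nonincreasing in $D/W$. In particular, the durations can equal $a+b\log_2(D/W+1)$ for all $D/W\ge1$ if and only if $a/b\ge(2-\ln3)/\ln2\approx1.300$. MacKenzie's computer mouse constants satisfy this inequality when the whole measured time is counted as motion.

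## 1 Introduction

Rapid hand movements are smooth, and their durations depend on the distance and width of the target according to Fitts' law. [1, 2] Hagler [3, 4] models them using two principles: muscle forces do not jump, and the cost of a movement contains only quantities that the subject perceives. He enforces the first principle with a yank term and acknowledges that he has no perceptual account of that term. He suggests eliminating it using a relation between yank and velocity along optimal movements. The resulting cost, however, contains the time explicitly, along with two parameters chosen anew for each movement. [3, Sec. 4.5] We ask whether a single cost, with no yank, no clock, and no movement-specific parameters, can do the same work.

Smoothness is usually attributed to a cost on the jerk or force rate, [5, 6] or to a motor command filtered by the muscles. [7] Simple costs on the force itself give forces that jump. [8] Adding a constant price for time to the minimum-jerk cost gives a cube-root law for the duration, [9] which Hagler uses to approximate Fitts' law. Berret and Jean [10] match observed durations by adding an explicitly time-dependent cost to a given effort cost. We instead prescribe both the trajectories and the durations, and obtain both exactly from a time-independent cost of lower order.

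This is an inverse variational problem. Darboux showed that a single second-order equation always has a local Lagrangian. [11] Here one Lagrangian must serve every value of the energy, and its extremals must be global minima. Our construction averages many elementary costs, an idea taken from Busemann's treatment of Hilbert's fourth problem. [12] The converse uses the classical exchange argument for crossing minimizers (see e.g., [13]).

We first define movement time laws (Sec. 2) and yank-free costs (Sec. 3). We next show that speed and force alone cannot reproduce Hagler's movements, and find the form such a cost must take if it is continuously differentiable and produces single-peaked movements of one fixed shape (Sec. 4). We finally admit the distance to the target, prove the main result (Theorem 3), and apply it to MacKenzie's constants (Sec. 5).

## 2 Fitts' Law

For a movement of distance $D$ to a target of width $W$, MacKenzie's form of Fitts' law is:

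$$T=a+b\log_2(D/W+1),\qquad b>0.\tag{1}$$

More generally, a *movement time law* is a relation:

$$D/W=r(T),\tag{2}$$

where $r$ is an increasing $C^1$ bijection of $(0,\infty)$. We take $T$ to be the time spent in motion, and return to the planning time in Sec. 5.6.

## 3 Optimal Control Model

*3.1 Terminology & Notation*

We give the hand unit mass and write $x$ for the distance remaining, $v=-\dot x$ for the speed, and $F=\dot v$ for the force. A *state* is a pair $(x,v)$ with $x,v>0$. A *movement* of distance $D$ and duration $T$ has a speed that is absolutely continuous on $[0,T]$, positive on $(0,T)$, and zero at both ends, with $x(0)=D$ and $x(T)=0$. We impose no continuity or boundary conditions on the force. We write $z_+=\max(z,0)$.

*3.2 Yank-Control Movements*

We fix $\omega\ge0$. Up to a constant factor, Hagler's cost is:

$$\int_0^T(\dot F^2+\omega^2F^2)\,dt,\tag{3}$$

with $F=0$ required at both ends. We call its minimizers *yank-control movements*. For $\omega=0$ they are the minimum-jerk movements. The solution in [3, Sec. 4.4] may be written as:

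$$x(t)=jX(T-t,T),\qquad X'''(s,T)=\frac{\cosh(\omega s-\xi)-\xi^{-1}\sinh\xi}{\cosh\xi-\xi^{-1}\sinh\xi},\qquad \xi=\frac{\omega T}{2}.\tag{4}$$

Here $s$ is the time remaining, primes on $X$ denote $s$-derivatives, and $X=X'=X''=0$ at $s=0$. Formulas at $\omega=0$ are read as limits, so that $X'''=1-6s/T+6s^2/T^2$.

The function $X'''$ is even about $T/2$, has mean zero, and decreases strictly on $[0,T/2]$. Thus $X''$ is odd about $T/2$ and positive on $(0,T/2)$, and $X'>0$ on $(0,T)$. The parameter $j>0$ is the yank at either end. Integrating (4), we find:

$$D=j\,r_0(T),\qquad r_0(T)=\frac{2\xi}{\omega^3}\left(\frac{\xi^2/3}{\xi\coth\xi-1}-1\right).\tag{5}$$

For $\omega=0$ this is $r_0=T^3/60$. Since $(\xi\coth\xi-1)/\xi^2=\sum_{k\ge1}2/(\xi^2+k^2\pi^2)$ decreases from $1/3$, the ratio $r_0(T)/T$ is positive and increasing. In particular, $r_0'>0$.

Hagler's generalized energy for (3) is $\Psi=j^2$. His rule $\Psi\propto W^2$ therefore gives the law $r\propto r_0$.

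*3.3 Yank-Free Cost Functionals*

A *yank-free cost* has the form:

$$J=\int_0^TL(x,v,F)\,dt,\tag{6}$$

where $L\ge0$ is continuous for $x,v>0$ and real $F$. Let $J^*(D,T)$ be the least cost at a given distance and duration. We define the generalized energy by $\Psi=-\partial J^*/\partial T$, which for (3) agrees with Hagler's Hamiltonian. After absorbing a constant into $L$, his rule $\Psi=W^2$ is the stationarity condition in $T$ for:

$$J+W^2T.\tag{7}$$

We say that $L$ *realizes* the law $r$ if, for all $D,W>0$, the unique minimizer of (7) among movements of distance $D$ and any duration is the yank-control movement with $r(T)=D/W$. Every yank-control movement is then also the unique minimizer of $J$ at its own distance and duration.

## 4 Rapid Hand Movements

We begin with costs $L(v,F)$, which, like (3), make no reference to the position of a target. In this section, "optimal" means of finite and least cost at fixed $D$ and $T$.

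*4.1 Constants of the Motion*

We call a movement *single-peaked* if its force is continuous on $(0,T)$, positive before some instant, and negative after it. On each of these two branches, the force is a continuous function of $v\in(0,V)$, where $V$ is the peak speed. Hagler's two constants of the motion have the following counterparts.

**Lemma 1.** *For an optimal single-peaked movement, there are constants $\Psi$ and $p$ such that, at every $v\in(0,V)$, the force on either branch minimizes*

$$\frac{L(v,F)+\Psi-pv}{|F|}\tag{8}$$

*among forces of the same sign.*

*Proof.* Put $y=1/|F|$. The duration, distance, and cost are the sums over both branches of $\int y\,dv$, $\int vy\,dv$, and $\int yL\,dv$. We alter $y$ measurably on compact subsets of $(0,V)$, keeping it bounded and bounded away from zero there. Every such alteration defines a movement.

The resulting changes $(\Delta T,\Delta D,\Delta J)$ form a convex set. Indeed, we may use one alteration on a measurable set and another on its complement, and the range of a finite-dimensional nonatomic vector measure is convex (Lyapunov's theorem [14]). The infimum of $\Delta J$ is therefore a convex function of $(\Delta T,\Delta D)$. Its domain contains a neighborhood of the origin, and it vanishes at the origin, so it has a subgradient there. This gives $\Delta J+\Psi\Delta T-p\Delta D\ge0$ for all alterations. Applying this on short intervals and using continuity proves the lemma. ∎

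Comparing the minimality in (8) for two optimal movements, we find on their rising branches that:

$$F_1(v)>F_2(v)\quad\Longrightarrow\quad\Psi_1-p_1v\ge\Psi_2-p_2v.\tag{9}$$

*4.2 Yank-Control Movements*

**Theorem 1.** *For any $\omega\ge0$, no yank-free cost $L(v,F)$ has the yank-control movements as its unique optimal movements for all $(D,T)$ in a nonempty open set.*

*Proof.* Suppose that one does. Expanding (4) at the start of the movement gives, locally uniformly in the parameters:

$$\frac{F^2}{2v}=j-\kappa\sqrt v+O(v),\qquad\kappa=\frac{2\sqrt{2j}}3\cdot\frac{\omega}{\coth\xi-\xi^{-1}}.\tag{10}$$

The last factor decreases strictly with $T$, and equals $6/T$ when $\omega=0$. We may therefore use $(j,\kappa)$ as local coordinates for the movements.

Fix one movement. At two small speeds, its force lies strictly between those of two movements with slightly smaller and larger $j$. The same holds for all nearby movements. By (9), $p$ is thus bounded on a small open rectangle $Q$ of parameters.

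Fix $\kappa_-<\kappa_+$ in the range of $Q$, and consider the movements $(j_-,\kappa_-)$ and $(j_+,\kappa_+)$, with $\delta=j_+-j_->0$ small. By (10), the second has the smaller force at $v_\delta=4\delta^2/(\kappa_+-\kappa_-)^2$. Thus:

$$\Psi_+-\Psi_-\le(p_+-p_-)v_\delta.\tag{11}$$

On the other hand, every movement in $Q$ with $j_-<j<j_+$ satisfies, for sufficiently small $v$:

$$\Psi_--p_-v\le\Psi-pv\le\Psi_+-p_+v.\tag{12}$$

Letting $v\to0$ shows that $\Psi$ varies by $O(\delta^2)$ across each strip of width $\delta$. Hence $\Psi$ is constant on $Q$. Now (11) and (12) give $p_-\le p_+\le p\le p_-$, so $p$ is constant too.

The rising branches of the movements in $Q$ cover an open set in the $(v,F)$-plane, as we see by varying $j$ at small $v$. On this set (8) equals its minimum, and so depends on $v$ alone. A small alteration within this set that preserves $D$ and $T$ therefore preserves $J$. This contradicts uniqueness. ∎

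*4.3 Movements with a Fixed Shape*

Minimum-jerk movements all have one shape, rescaled in distance and time. We may ask which costs $L(v,F)$ retain this weaker property.

**Theorem 2.** *Let $L(v,F)$ be a $C^1$ yank-free cost. Suppose that, for every $D$ and $T$, it has a unique optimal movement, which is single-peaked and has speed $(D/T)\phi(t/T)$ for one fixed function $\phi$. Then:*

$$L=c_\pm|F|^qv^{-n}+c_0+c_1v+m(v)F,\qquad q>1,\quad n<q,\quad c_\pm>0,\tag{13}$$

*where $\pm$ is the sign of $F$. The force tends to zero at the ends if and only if $n>0$. If also $\phi\in C^2[0,1]$, $\phi'(0)=0$, and $\phi''$ is nonzero at the start and at the peak, then $q=2$, $n=1$, $c_+=c_-$, and $\phi(s)=2\sin^2\pi s$.*

We give the proof in Appendix 1. The last case does occur, since Wirtinger's inequality gives:

$$\int_0^T\frac{F^2}{v}\,dt=4\int_0^T\left(\frac{d\sqrt v}{dt}\right)^2dt\ge\frac{4\pi^2D}{T^2},\tag{14}$$

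with equality only for $v=(2D/T)\sin^2(\pi t/T)$.

*4.4 Discussion*

Hagler assumes a power of the force on the basis of Stevens' law. [15] In Theorem 2, the powers follow from the invariance of the shape. The cost $F^2/v$ also shows that his two principles are compatible, since its optimal forces are continuous without being required to be. Its energy is $8\pi^2D/T^3$, so the rule $\Psi\propto W$ even recovers a cube-root law. Its peak speed, however, is $2D/T$, while that of minimum jerk is $15D/8T$. By Theorem 1, no other choice of $L(v,F)$ gives exact agreement with minimum jerk.

## 5 Rapid, Targeted Hand Movements

A subject moving to a target can also see the distance that remains. With this one additional quantity, the yank can be eliminated.

**Theorem 3.** *Let $\omega\ge0$, let $r$ be a movement time law, and put $g=r/r_0$.*

*(i) Some yank-free cost realizes $r$ if and only if $g$ is nondecreasing. In that case, the cost can be chosen convex in $F$, with:*

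$$J^*(D,T)=D^2\int_T^\infty\frac{dS}{r(S)^2}.\tag{15}$$

*(ii) If $L$ and $\tilde L$ both realize $r$, there is a function $\Phi(x,v)$ such that $\int_t^T(L-\tilde L)=\Phi(x(t),v(t))$ for $0<t<T$ along every yank-control movement.*

*(iii) Every cost that realizes $r$ is unbounded near each point $(x,v,F)=(D,0,0)$ with $D>0$.*

By (5), a yank-control movement obeys the law at width $W$ exactly when $j=Wg(T)$. The condition in (i) thus says that, for a given target, longer movements must end with at least as much yank. Hagler's own law, for which $g$ is constant, is the boundary case.

*5.1 Necessity*

Suppose that $L$ realizes $r$, and that $g(T_1)>g(T_2)$ for some $T_1<T_2$. At a common width $W$, the corresponding optimal movements have $D_1<D_2$ and $j_1>j_2$. Near the target, their speeds satisfy $v_i(x)\sim(9j_i/2)^{1/3}x^{2/3}$, so $v_1>v_2$ there. At $x=D_1$ we have $v_1=0<v_2$. The movements therefore share a state.

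Exchanging their final portions at this state gives two new movements, of distances $D_1$ and $D_2$, with the same sum of the values of (7). Neither can improve on its optimum, so both are optimal. This contradicts uniqueness.

*5.2 Movement Plans*

We now assume that $g$ is nondecreasing. We add the limiting case $T=\infty$ to (4), for which $X'''(s,\infty)=e^{-\omega s}$. We prove the following in Appendix 2.

**Lemma 2.** *For each state $(x,v)$ and each $T\in(0,\infty]$, there is exactly one pair $\sigma\in(0,T)$, $j>0$ with $x=jX(\sigma,T)$ and $v=jX'(\sigma,T)$. The functions $\sigma$, $j$, and $f=-jX''(\sigma,T)$ are continuous in $(x,v,T)$. They are smooth for finite $T$, where $\partial_Tj<0$ and $\partial_Tf<0$. Moreover, $f\ge-2v^2/(3x)$, and $f\to\infty$ as $T\to0$, locally uniformly in the state.*

The movement of duration $T$ through a given state obeys the law at the width $w(x,v,T)=j/g(T)$. This width decreases strictly with $T$, and $w\ge x/r(T)\to\infty$ as $T\to0$. We write $w(x,v,\infty)\ge0$ for its other limit.

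For $W>w(x,v,\infty)$, we define $T_W(x,v)$ by $w(x,v,T_W)=W$. Otherwise we put $T_W=\infty$. By strict monotonicity, $T_W$ is jointly continuous in $(x,v,W)$ with values in $(0,\infty]$, and is nonincreasing in $W$. We call the corresponding trajectory the *plan* for width $W$. Its remaining time and present force are:

$$\tau_W=\sigma(x,v,T_W),\qquad f_W=f(x,v,T_W).\tag{16}$$

The force $f_W$ is nondecreasing in $W$. During an arbitrary movement, each plan provides an *estimated arrival time* $E_W(t)=t+\tau_W(x(t),v(t))$. We prove the following in Appendix 3.

**Lemma 3.** *There is a Borel function $\mu_W(x,v)$, with $0<\mu_W\le3x/v^2$ and jointly continuous wherever $W\ne w(x,v,\infty)$, with the following property. Along every movement, $E_W$ is locally absolutely continuous on $(0,T)$, and:*

$$\dot E_W=-\mu_W(F-f_W)\ \text{ a.e.},\qquad E_W(0+)=r^{-1}(D/W),\qquad E_W(T-)=T.\tag{17}$$

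*If $E_W$ is constant, the movement is a yank-control movement.*

*5.3 Cost Functional*

We charge the subject whenever an estimated arrival time moves earlier, and sum the charges over all energies $W^2$:

$$L(x,v,F)=\int_0^\infty\mu_W(x,v)\,\bigl(F-f_W(x,v)\bigr)_+\,2W\,dW.\tag{18}$$

The width is an integration variable here, so $L$ does not depend on the width of the actual target, nor on $D$ or $T$.

By Lemmas 2 and 3, the integrand is at most $2W(3xF/v^2+2)_+$, and it vanishes for large $W$, locally uniformly in $(x,v,F)$. At any given point it is continuous in $(x,v,F)$ for all but at most one $W$. Dominated convergence shows that $L$ is finite and continuous. It is also nonnegative and convex in $F$.

*5.4 Optimal Trajectory*

Consider any movement of distance $D$ and duration $T$. The total decrease of $E_W$ is at least its net decrease. Using (17) and Tonelli's theorem, we find:

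$$\begin{aligned}J&=\int_0^\infty\!\!\int_0^T(-\dot E_W)_+\,dt\;2W\,dW\\&\ge\int_0^\infty\bigl(r^{-1}(D/W)-T\bigr)_+\,2W\,dW=D^2\int_T^\infty\frac{dS}{r(S)^2}.\end{aligned}\tag{19}$$

The last integral is finite because $r(S)/S$ is increasing.

Put $W_0=D/r(T)$. Along the yank-control movement, $F=f_{W_0}$. Since $f_W$ is monotone in $W$, every $E_W$ is monotone in time, and equality holds in (19).

Conversely, suppose that equality holds for some movement. Then $E_W$ is nondecreasing for almost every $W>W_0$. By continuity in $W$, so is $E_{W_0}$. Both of its end values are $T$, so it is constant, and the movement is the yank-control movement by Lemma 3. This proves (15) and uniqueness at fixed duration.

Finally, the $T$-derivative of $J^*+W^2T$ is $W^2-D^2/r(T)^2$. It changes sign from negative to positive exactly at $r(T)=D/W$. Hence (18) realizes $r$, which completes the proof of (i).

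As an example, take minimum-jerk movements with the cube-root law $r=T^3/60$. Writing $P(\theta)=10\theta^3-15\theta^4+6\theta^5$, $u=P/P'$, and $z=xF/v^2$, we find in Appendix 4 that:

$$L=\frac{v^6}{x^4}\left[\frac4{81}(3z+2)_++7200\int_0^1\frac{u^4(3u-\theta)}{P^2}\,(z+1-u')_+\,d\theta\right].\tag{20}$$

This cost has the same optimal movements as the integrated squared jerk, and the same optimal value $720D^2/T^5$.

*5.5 Uniqueness & Singularity of the Cost*

To prove (ii), let $L$ be any cost that realizes $r$, and fix a state. Let $c(T)$ be the cost remaining from that state along the yank-control movement of duration $T$ through it. That movement minimizes (7) for $W=w(T)$. Replacing its final portion with that of another such movement gives:

$$c(T)+w(T)^2\sigma(T)\le c(S)+w(T)^2\sigma(S).\tag{21}$$

We interchange $S$ and $T$, and let $S\to T$, to obtain $c'=-w^2\,\partial_T\sigma$. The right-hand side does not involve $L$. The remaining costs for $L$ and $\tilde L$ thus differ by a function of the state alone.

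To prove (iii), suppose that $L\le M$ near $(D,0,0)$, and choose $W^2>2M$. In its first $\epsilon$ units of time, the optimal movement covers a distance $d\sim j\epsilon^3/6$ and reaches a speed $v_\epsilon\sim j\epsilon^2/2$. The constant force $v_\epsilon^2/2d=O(\epsilon)$ reaches the same state in time $2d/v_\epsilon\sim2\epsilon/3$. Using it replaces a contribution to (7) of at least $W^2\epsilon$ by one of at most $(M+W^2)(2/3+o(1))\epsilon$. This is smaller, a contradiction. Theorem 3 is proved. ∎

*5.6 Empirical Study (MacKenzie, 1995)*

For $\omega=0$, the condition in Theorem 3 says that $T/\rho^{1/3}$ is nonincreasing in $\rho=D/W$. A power law $T\propto\rho^k$ with $k>0$ can therefore be realized exactly when $k\le1/3$. For Fitts' law, we obtain the following.

**Corollary.** *For minimum-jerk movements, some yank-free cost realizes a law agreeing with (1) for all $D/W\ge1$ if and only if:*

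$$\frac ab\ge\frac{2-\ln3}{\ln2}\approx1.300.\tag{22}$$

*Proof.* For (1), the condition $3\rho\,dT/d\rho\le T$ reads $3\rho/(1+\rho)-\ln(1+\rho)\le a\ln2/b$. The left-hand side attains its maximum, $2-\ln3$, at $\rho=2$. When (22) holds, we extend $g$ from $[a+b,\infty)$ to a positive, nondecreasing $C^1$ function on $(0,\infty)$ and apply Theorem 3. ∎

For point-select mouse movements, MacKenzie found $a=230$ msec and $b=166$ msec/bit. [2; 3, Sec. 5.3] The ratio is $1.386$. If all of the measured time is spent in motion, a single yank-free cost therefore produces exact minimum-jerk trajectories with exactly MacKenzie's fitted durations for $D/W\ge1$.

The margin is small. A constant planning time must be subtracted from $a$, and (22) allows only about 14 msec for it. With Hagler's fitted planning time of 240 msec, no yank-free cost gives both minimum jerk and (1) exactly.

*5.7 Discussion*

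Perfect agreement with minimum jerk, at every distance and duration, would not show that a subject is sensitive to the jerk. The cost (20) predicts the same trajectories, energies, and durations. The two accounts do differ after a perturbation. From a state with $T_W<\infty$, the optimal continuation under (18) is the plan for that state, whatever force was acting just before. Under (3), the continuation starts from the existing force.

The cost (18) satisfies Hagler's second principle in the sense that it uses only distance, speed, and force. We do not claim that it is a sum of standard psychophysical scales. Parts (ii) and (iii) limit the alternatives: along the predicted movements, any other solution differs from it only by the change in a function of the state, and every solution is singular at rest. We have not treated overshoots, pauses, or noise.

## Appendix 1

We prove Theorem 2. Differentiating (8) shows that the continuous function $h=FL_F-L$ equals $\Psi-pv$ along each optimal movement.

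On the rising branch, the fixed shape gives $F=A\,G(v/V)$, where $V$ and $A=V/T$ take all positive values, and $G(1-)=0$. Put $H(\alpha,\beta)=h(e^\alpha,e^\beta)$ and $B(y)=\ln G(e^y)$ for $y<0$. For every $(\alpha,\beta)$, we then have:

$$H(\alpha+y,\beta+B(y))\in\operatorname{span}\{1,e^y\}\quad\text{as a function of }y.\tag{23}$$

If $H$ is independent of $\beta$, then $h$ is affine in $v$ for $F>0$. Otherwise we mollify $H$. This preserves (23), and sufficiently fine mollifications still depend on $\beta$. Any point of the graph of $B$ can be translated to a point where $H_\beta\ne0$, so $B$ is smooth by the implicit function theorem. Applying $d^2/dy^2-d/dy$ to (23), with $k=B'$, gives:

$$H_\beta k'=H_\alpha-H_{\alpha\alpha}+(H_\beta-2H_{\alpha\beta})k-H_{\beta\beta}k^2.\tag{24}$$

By translation, the argument of $H$ and the argument of $k$ may be chosen independently.

Since $B(0-)=-\infty$, the function $k$ is unbounded below near $0$ and takes an interval of values. Wherever $H_\beta\ne0$, the three coefficients on the right of (24), divided by $H_\beta$, are therefore constants determined by $B$. In particular, $H_{\beta\beta}=qH_\beta$ and $H_{\alpha\beta}=-nH_\beta$ for some $q$ and $n$.

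It follows that $H_\beta$ is a multiple of $e^{q\beta-n\alpha}$ on each component of $\{H_\beta\ne0\}$, and hence on the whole plane. We must have $q>0$, since otherwise (24) keeps $k$ bounded below near $0$. Thus $H=Ce^{q\beta-n\alpha}+\chi(\alpha)$, and constancy of the remaining coefficient gives $\chi''=\chi'$. All sufficiently fine mollifications lie in the same space $\operatorname{span}\{1,e^\alpha,e^{q\beta-n\alpha}\}$, so the original $H$ does too.

The same argument applies to the falling branch. By continuity at $F=0$, the affine parts agree, and we remove them by subtracting a term $c_0+c_1v$ from $L$. This only shifts $\Psi$ and $p$. It leaves $h=C_\pm|F|^{q_\pm}v^{-n_\pm}$ and $L(v,0)=0$.

The two branches have equal values of $h$ at $v=V/2$ for all $V$ and $A$. Hence either both $C_\pm$ vanish, or both are nonzero and the exponents agree. The first case gives $L=m(v)F$, for which optimal movements are not unique. In the second case, $h/F=L_F-L/F\to0$ as $F\to0$, so $q>1$. Integrating $\partial_F(L/F)=h/F^2$ gives (13) with $c_\pm=C_\pm/(q-1)$. If $c_\pm$ were negative, (8) would be strictly concave in $1/|F|$ and would have no interior minimum. Thus $c_\pm>0$.

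Since $h$ vanishes at the peak, an optimal movement satisfies:

$$C_\pm|F|^q=\Psi v^n(1-v/V).\tag{25}$$

A finite duration requires $n<q$, and $F\to0$ at the ends exactly when $n>0$. Under the last hypothesis of the theorem, $F^2$ is asymptotically proportional to $v$ at the start. It is asymptotically proportional to $V-v$ at the peak, with the same constant on both sides. This gives $q=2$, $n=1$, and $C_+=C_-$, and (25) then integrates to the squared sine.

## Appendix 2

We prove Lemma 2. For $0<s<T$, we define:

$$U=X/X',\qquad R=\partial_TX/X',\qquad K=R'/U',\tag{26}$$

where primes denote $s$-derivatives, and $R$ and $K$ are used only for finite $T$. We first show that:

$$U'\ge\tfrac13,\qquad K>0,\qquad K'>0,\qquad0<R\le KU.\tag{27}$$

Put $M=X''^2-2X'X'''$ and $N=2X'^2-3XX''$. On $(0,T/2)$, we have:

$$M'=-2X'X''''\ge0,\qquad\left(N/\sqrt{X'}\right)'=\frac{3XM}{2X'^{3/2}}.\tag{28}$$

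Both $M$ and $N/\sqrt{X'}$ tend to zero at $s=0$, so $M,N\ge0$ on this interval. On the second half, $M\ge0$ by symmetry, and $N\ge0$ because $X''\le0$. Thus $\sqrt{X'}$ is concave and $U'\ge1/3$. This argument includes $T=\infty$. In every case, $U$ increases from $0$ to $\infty$ on $(0,T)$.

Next put $\eta=\partial_TX$. Differentiating the boundary conditions and (5) in $T$ gives $\eta=O(s^4)$, $\eta'(T)=0$, and $\eta(T)=r_0'(T)>0$. Hence $R$ and $K$ tend to zero at $s=0$, and $R\to\infty$ at $s=T$.

Suppose that $K'(s_0)=0$ for some $s_0\in(0,T)$. For a suitable constant $c$, the function

$$Y=X'\bigl(R-K(s_0)U-c\bigr)=\eta-K(s_0)X-cX'\tag{29}$$

has a triple zero at $s_0$. It also satisfies $Y(0)=Y'(0)=Y'(T)=0$. By Rolle's theorem, $Y'$ has at least five zeros in $[0,T]$, counted with multiplicity, and $Y''''$ has at least two. But $Y''''$ solves $y''=\omega^2y$, so it vanishes identically. Then $Y'$ is a quadratic with five zeros, and $Y\equiv0$. The second and third derivatives at $0$ give $c=K(s_0)=0$, and hence $\eta\equiv0$, a contradiction.

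Thus $K'$ has constant sign. The sign is positive because $R=\int_0^sKU'$ tends to $+\infty$. The rest of (27) follows.

The equations in Lemma 2 are equivalent to $U(\sigma,T)=x/v$ and $j=x/X(\sigma,T)$. This gives existence, uniqueness, and smoothness. Continuity at $T=\infty$ follows because $X(\cdot,T)\to X(\cdot,\infty)$ locally uniformly with its derivatives.

Put $\lambda=\ln j$ and $Z=d\sigma+U\,d\lambda+R\,dT$. Then $dx=jX'Z$, $dv=(jX'Z)'$, and $df=-(jX'Z)''$, with the differentials held fixed when differentiating in $s$. The first two identities give:

$$\frac{dx}v=d\sigma+U\,d\lambda+R\,dT,\qquad dv+\frac fv\,dx=vU'(d\lambda+K\,dT).\tag{30}$$

At a fixed state, $Z=Z'=0$. We therefore find $\partial_T\lambda=-K<0$ and $\partial_Tf=-vU'K'<0$. The lower bound on $f$ follows from $U'=1+xf/v^2\ge1/3$.

Finally, the speed must reach at least $x/T$ during the remainder of the movement. Concavity of its square root gives $\sqrt{x/T}\le\sqrt v+Tf_+/(2\sqrt v)$. Hence $f\to\infty$ as $T\to0$, locally uniformly in the state.

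## Appendix 3

We prove Lemma 3. Fix $W$, and put $\gamma=g'/g\ge0$. Since $\partial_T\ln w=-(K+\gamma)<0$, the function $T_W$ is $C^1$ on the open set $O$ of states where it is finite. There $d\lambda=\gamma\,dT_W$, and (30) gives:

$$d\tau_W=\frac{dx}v-\mu_W\left(dv+\frac{f_W}v\,dx\right),\qquad\mu_W=\frac{R+\gamma U}{vU'(K+\gamma)}.\tag{31}$$

The smooth function $\sigma(x,v,\infty)$ satisfies the same identity with force $f(x,v,\infty)$ and coefficient $U/(vU')$. We take this coefficient as $\mu_W$ outside $O$. In both cases, (27) gives $0<\mu_W\le3x/v^2$, and the stated measurability and continuity follow from the formulas.

The difference $\tau_W-\sigma(x,v,\infty)$ is continuous and vanishes outside $O$. Its gradient is bounded on the part of $O$ in any compact set of states, so it is locally Lipschitz. Along an absolutely continuous path of states, it is therefore locally absolutely continuous, with derivative zero almost everywhere on its zero set. Thus (31) holds almost everywhere along every such path. Setting $dx=-v\,dt$ and $dv=F\,dt$ gives the formula for $\dot E_W$. Setting $dx=0$ shows that $\tau_W$ decreases with $v$.

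Let $(x,v)\to(D,0)$. For each finite $S$, we have $\sigma(x,v,S)\to S$, and so $w(x,v,S)\to D/r(S)$. By monotonicity, $T_W\to r^{-1}(D/W)$. Since $U(\tau_W,T_W)=x/v\to\infty$, we also have $T_W-\tau_W\to0$. This gives $E_W(0+)$. Because $\tau_W$ decreases with $v$, it also gives $0<\tau_W(x,v)\le r^{-1}(x/W)$, which tends to zero with $x$. Hence $E_W(T-)=T$.

If $E_W$ is constant, then $r^{-1}(D/W)=T$ and $F=f_W$ almost everywhere. By the second identity in (30), $T_W$ is locally constant along the movement wherever it is finite. It is continuous and tends to $T$ at the start, so it equals $T$ throughout. Then $\tau_W=T-t$ and $x(t)=Wg(T)X(T-t,T)$, as claimed.

## Appendix 4

We derive (20). Here $g=1$ and $X=T^3P(\theta)/60$, with $\theta=s/T$. Thus $U=Tu$ and $R=3u-\theta$. At a fixed state, the finite plans are parameterized by $\theta\in(0,1)$, with:

$$T=\frac{x}{vu},\qquad W^2=3600\,\frac{v^6u^6}{x^4P^2},\qquad f_W=\frac{v^2}x(u'-1),\qquad\mu_W=\frac{x(3u-\theta)}{v^2u(3u'-1)}.\tag{32}$$

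Since $d(W^2)=2W^2(3u'-1)\,d\theta/u$, these plans give the integral in (20). The plans with $T_W=\infty$ occupy $0<W\le2v^3/(9x^2)$ and have $\mu_W(F-f_W)=3z+2$. They give the remaining term.
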